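# THE QUASIGRADIENT METHOD AVOIDS REGULAR SADDLE POINTS FOR ALMOST ALL STEP SEQUENCES

Claude

*Autonomous unpublished manuscript*

The quasigradient method was proposed by Nurminskii [1] for maximizing weakly concave functions, in particular minima of smooth functions. His theorem shows that the limit points satisfy the necessary condition for an extremum. Saddle points satisfy this condition too, so it remains to be decided whether the method finds a local maximum.

For smooth functions, the gradient method with small steps avoids strict saddle points from almost every initial point [2, 3]. For nonsmooth functions this is known for proximal methods [4]. For the quasigradient method, the general results [5, 6] follow the approach of [7] and require a random vector that excites the unstable directions to be added at every step. Outside the subdifferentially regular class even bounded noise of this kind may fail [8]. The authors of [5] remark that it is unclear how to extend the smooth theory without injecting such noise.

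Here we show that for minima of finitely many smooth functions the direction of motion need not be perturbed. We take each step from a narrow interval around a prescribed value, and "almost all step sequences" refers to the product of the uniform measures on these intervals. The intervals can be so narrow that all the step conditions of [1] hold.

We prove that for almost all step sequences and initial points the method does not converge to any saddle point satisfying a regularity condition. This condition follows from the usual independence and strict complementarity assumptions. In generic maximin and exact penalty problems, bounded trajectories therefore converge almost surely to strict local maxima. After a generic polynomial perturbation this holds from every nonstationary initial point. Examples show that neither "almost all" nor the regularity condition can be omitted. We do not treat nonpolyhedral singularities, such as that of the Euclidean norm.

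Throughout, $f:E_n\to E_1$ is weakly concave with a quadratic remainder: near each point, $f(x)-C|x|^2$ is concave for some $C$. We write $M(x)$ for the set of quasigradients and $X^*=\{x:0\in M(x)\}$ for the set of stationary points. For a minimum of finitely many $C^2$ functions, $M(x)$ is the convex hull of the gradients of the active functions.

**Definition 1.** A point $x^*\in X^*$ is called *regular* if near it $f=\min_{i\in I}f_i$, where $I$ is finite, $f_i\in C^3$, $f_i(x^*)=f(x^*)$, and the following conditions hold. In them $g_i=\nabla f_i(x^*)$, $N$ is the linear span of the $g_i$, and $q=\dim N$.

a) The functions $f_i$ coincide on a $C^3$ manifold $\Sigma\ni x^*$ of dimension $n-q$.

b) The vectors $g_i$ are pairwise distinct.

c) Every subfamily of the $g_i$ whose convex hull contains the origin spans $N$.

We note some properties of regular points.

1. The differences $g_i-g_j$ span $N$, since the origin is a convex combination of the $g_i$. Hence the tangent space of $\Sigma$ at $x^*$ is $T=N^\perp$, and $x^*$ is a critical point of $f|_\Sigma$.

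2. The origin is interior, relative to $N$, to the convex hull of the $g_i$. Otherwise the vectors lying in a supporting hyperplane would violate c).

3. Conditions a)–c) hold if the $g_i$ are affinely independent and all the multipliers in $\sum\lambda_ig_i=0$, $\sum\lambda_i=1$ are positive. This includes the smooth case $q=0$.

**Definition 2.** Let $Q:T\to T$ be the Hessian of $f|_\Sigma$ at a regular point. The point is called a *regular saddle point* if $Q$ has a positive eigenvalue, and *nondegenerate* if $Q$ is invertible.

A regular saddle point may be degenerate and need not be isolated.

For the problem of maximizing $f$ on $E_n$ we consider the method

$$x^{s+1}=x^s+\rho_s\,g(x^s),\qquad g(x^s)\in M(x^s).\tag{1}$$

The steps are independent and uniformly distributed on the intervals

$$J_s=[(1-\varepsilon_s)a_s,\ (1+\varepsilon_s)a_s].\tag{2}$$

Here $a_s>0$ and $0<\varepsilon_s\le 1/2$ are nonincreasing. Writing $t_s=a_0+\dots+a_{s-1}$, we assume that

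$$\frac{a_{s+1}}{a_s}\to1,\qquad \inf_s\,(s+1)a_s>0,\qquad \frac{a_s}{\varepsilon_s}\to0,\qquad \varepsilon_s\ln\ln t_s\to\infty.\tag{3}$$

These conditions are preserved when finitely many initial steps are deleted.

One may take $a_s=(s+1)^{-\gamma}$, $0<\gamma\le1$, and an arbitrarily small constant $\varepsilon_s$. With the same $a_s$ one may also take $\varepsilon_s=\min\{1/2,(\ln\ln(t_s+3))^{-1/2}\}$. Whenever $\varepsilon_s\to0$, every sequence $\rho_s\in J_s$ satisfies the conditions $\rho_s\to0$, $\rho_{s+1}/\rho_s\to1$, $\sum\rho_s=\infty$ of [1].

**THEOREM 1.** Assume (2), (3). For almost every initial point and almost every step sequence, the trajectory (1) does not converge to a regular saddle point of $f$.

Now let $h$ be a minimum of finitely many affine functions on $E_l$, and let $F:E_n\to E_l$ be of class $C^\infty$. The functions $h(F(x))$ include the maximin objective $\min_iF_i$, the function $F_0-\sum|F_i|$, and the exact penalty function $F_0+C\sum\min(0,F_i)$ of a nonlinear programming problem.

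**THEOREM 2.** Assume (2), (3). For almost all $b\in E_l$ and $v\in E_n$, every stationary point of

$$f(x)=h(F(x)+b)+(v,x)$$

is regular, nondegenerate and isolated. For each such $f$, almost every initial point and almost every step sequence, the trajectory (1) either is unbounded or converges to a strict local maximum.

**THEOREM 3.** Assume (2), (3), and let $g(x)$ always be the gradient of an active function. For almost all $b\in E_l$ and almost all polynomials $\varphi$ of degree at most $6n$, the function

$$f(x)=h(F(x)+b)+\varphi(x)$$

has the following property. For **every** $x^0\notin X^*$ and almost every step sequence, the trajectory (1) either is unbounded or converges to a strict local maximum.

The argument of [5–7] is not available here, because a random step length need not excite the unstable directions at all. The argument of [2, 3] is not available either. The iteration map is discontinuous, and the trajectory crosses its discontinuities indefinitely.

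We shall instead attach to each trajectory a companion, displaced slightly in an unstable direction. Its steps are corrected so that it uses the same active functions, and the correction preserves the distribution of the steps. We bound from below the probability that the two trajectories separate, in which case one of them leaves the saddle point. Summing these bounds over disjoint time intervals gives Theorem 1.

We begin with an observation of a known type (compare [9]).

**LEMMA 1.** If $x^s$ has an absolutely continuous distribution and is independent of $\rho_s$, then $x^{s+1}$ has an absolutely continuous distribution.

**Proof.** By Alexandrov's theorem [10, Theorem 13.51], $\nabla f$ exists, and is differentiable relative to its domain, almost everywhere. At each such point $\det(\mathrm{Id}+\rho\nabla^2f(x))$ vanishes for at most $n$ values of $\rho$. By Fubini's theorem, for almost every $\rho$ the map $x\mapsto x+\rho\nabla f(x)$ has a nonzero Jacobian almost everywhere. By the area formula, preimages of null sets under this map are null. The lemma is proved.

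In particular, almost every trajectory consists of points of differentiability and does not depend on the choice of quasigradients. In the proof of Theorem 1 we discard the other trajectories.

Fix a regular point $x^*$. As in [5, 6], we use the nearest-point projection $\Pi$ onto $\Sigma$, which is of class $C^2$ near $x^*$. Introduce the coordinates $z=(p,y)\in T\times N$ by

$$p=\mathrm{pr}_T(\Pi(x)-x^*),\qquad y=\mathrm{pr}_N(x-\Pi(x)).$$

The map $\Psi:x\mapsto z$ is a local $C^2$ diffeomorphism with $D\Psi(x^*)=\mathrm{Id}$, and $\Sigma$ is given by $y=0$. If $q=0$, the variable $y$ is absent and the assertions about it are void. By a),

$$f_i(p,y)=f(p,0)+(g_i,y)+O(|z||y|),\qquad \partial_p(f_i-f_j)=O(|y|).\tag{4}$$

A step $x\mapsto x+\rho\nabla f_i(x)$ takes the form

$$z\mapsto z+\rho W_i(z,\rho),\qquad W_i=(V_i,Y_i)=\int_0^1D\Psi\big(x+\tau\rho\nabla f_i(x)\big)\nabla f_i(x)\,d\tau,$$

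and $W_i\in C^1$. On $\Sigma$, the vector $D\Pi\,\nabla f_i$ is the gradient of $f|_\Sigma$ for every $i$. Consequently there is a function $V$, independent of $i$, such that

$$V_i(p,0,0)=V(p),\qquad V(0)=0,\qquad DV(0)=Q,\qquad Y_i(0,0,0)=g_i.\tag{5}$$

We write $z^s=(p_s,y_s)$ for the coordinates of $x^s$ and $i_s$ for the active index. For $r,R>0$ put

$$D_s=\{(p,y):|p|\le r,\ |y|\le Ra_s\}.$$

**LEMMA 2.** There exist $R$ and an integer $L\ge1$ such that the following hold for all sufficiently small $r$.

1) A trajectory that eventually stays in $\{|p|\le r,\ |y|\le r\}$ satisfies $z^s\in D_s$ for all large $s$.

2) If $s$ is sufficiently large and $z^j\in2D_j$ for $s\le j<s+L$, then the vectors $g_{i_j}$, $s\le j<s+L$, span $N$.

**Proof.** By property 2, $\min_i(g_i,y)\le-4c|y|$ on $N$ for some $c>0$. For small $r$, relations (4) and (5) give $(Y_{i_s},y_s)\le-2c|y_s|$. If $G$ bounds the $|Y_i|$, then

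$$|y_{s+1}|^2\le|y_s|^2-4c\rho_s|y_s|+G^2\rho_s^2 .$$

Distinguishing whether or not $|y_s|\ge G^2\rho_s/(2c)$, we obtain

$$|y_{s+1}|\le\max\{|y_s|-ca_s/2,\ Ra_s/2\},\qquad R=3\big(G+G^2/(2c)\big).$$

Since $\sum a_s=\infty$, the second term is the larger one at arbitrarily late moments. Since $a_{s+1}/a_s\to1$, the inequality $|y_s|\le Ra_s$ is then established and persists. This proves 1).

The second assertion uses the idea of the lemma of [1], that quasigradients separated from the origin produce a steady displacement. Suppose the vectors do not span $N$. By c), there is a unit vector $e\in N$ with $(g_{i_j},e)\ge2c'$ for all of them. The constant $c'>0$ can be taken the same for all the finitely many subfamilies. For small $r$ and large $s$,

$$4Ra_s\ge(y_{s+L-1}-y_s,e)\ge c'(L-1)a_s/4 .$$

This is impossible if $L>1+16R/c'$. The lemma is proved.

From now until the end of the proof of Theorem 1, $x^*$ is a regular saddle point. We take $r$ small and then a starting moment $S$ large.

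Let $z^S$ be uniformly distributed on $2D_S$, independently of the subsequent steps. Denote by $\mathbf P$ the resulting probability, and by $\mathcal F_s$ the $\sigma$-algebra generated by $z^S,\rho_S,\dots,\rho_{s-1}$. Let $\theta\le\infty$ be the first moment $s\ge S$ with $z^s\notin2D_s$.

For $s<\theta$, let $\omega_s$ be the smallest of the following numbers: the differences $|f_j(x^s)-f_k(x^s)|$, $j\ne k$, and the distances from $\rho_s$ to the two endpoints of $J_s$. By b), the sets $\{f_j=f_k\}$ are hypersurfaces near $x^*$. Thus $\omega_s>0$ almost surely, by Lemma 1.

**LEMMA 3.** There is a constant $C$ such that, for $s\ge S+L$ and every $\mathcal F_{s-L}$-measurable $\zeta\ge0$,

$$\mathbf P(\theta>s,\ \omega_s\le\zeta a_s\mid\mathcal F_{s-L})\le C\zeta/\varepsilon_s.\tag{6}$$

**Proof.** The endpoints of $J_s$ contribute at most $\zeta/\varepsilon_s$.

Fix $z^{s-L}\in2D_{s-L}$, a pair $j\ne k$, and a word $i_{s-L},\dots,i_{s-1}$ whose vectors span $N$. Let $X(\rho_{s-L},\dots,\rho_{s-1})$ be the result of the gradient steps prescribed by this word, whether or not its functions are active.

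Since $0\ne g_j-g_k\in N$, there is a position $m$ in the word with $(g_j-g_k,g_{i_m})\ne0$. For small $r$ and large $S$, the derivative of $(f_j-f_k)(X)$ with respect to $\rho_m$ is close to this number on the whole product of the intervals. Fixing the other steps, we see that the probability of $|(f_j-f_k)(X)|\le\zeta a_s$ is at most

$$\frac{C'\zeta a_s}{\varepsilon_ma_m}\le\frac{C'\zeta}{\varepsilon_s}.$$

If $\theta>s$, the word actually used spans $N$ by Lemma 2. Summing over the finitely many words and pairs proves the lemma.

We now construct the companion trajectory. Let $T^+$ be the sum of the eigenspaces of $Q$ with positive eigenvalues, and let $\mu$ be the smallest of these eigenvalues. Let $T^-$ be the orthogonal complement of $T^+$ in $T$. Fix a unit vector $e\in T^+$ and a number $0<\delta\le r$.

The companion starts at $z'^S=z^S+\delta e$ and follows (1) with steps $\rho'_s$. Let $\theta'$ be its first moment outside $2D_s$. Put

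$$\Delta_s=p'_s-p_s=\Delta_s^++\Delta_s^-,\qquad u_s=|\Delta_s^+|,\qquad d_s=y'_s-y_s,$$

where $\Delta_s^\pm\in T^\pm$. The constants $K$ and $C_0$ below will be chosen in Lemma 4.

We call step $s$ *corrected* if $s<\min(\theta,\theta')$ and $u_s<Ka_s$. At a corrected step we set

$$\rho'_s=\rho_s-\beta\,(g_{i_s},d_s),\qquad \beta=\big(1+\max_i|g_i|^2\big)^{-1},\tag{7}$$

and reduce the result to $J_s$ modulo the length of $J_s$. At all other steps $\rho'_s=\rho_s$. The effect of (7) on $d_s$ will be that of a relaxed Kaczmarz projection [11].

In every case $\rho'_s$ is obtained from $\rho_s$ by an $\mathcal F_s$-measurable cyclic shift. Hence, given $z^S$, **the steps $\rho'_s$ are again independent and uniform on the intervals $J_s$**.

We say that a *failure* occurs at the first corrected step at which $\omega_s\le C_0a_su_s$.

**LEMMA 4.** One can choose $K,C_0,\Gamma$ so that the following holds for small $r$, large $S$ and all $\delta$. If $s<\min(\theta,\theta')$ and there is no failure at the moments $S,\dots,s$, then

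$$(1+\mu a_s/4)\,u_s\le u_{s+1}\le(1+2\|Q\|a_s)\,u_s,\qquad|\Delta^-_{s+1}|\le u_{s+1}.\tag{8}$$

If in addition step $s$ is corrected, then

$$|d_{s+1}|\le\Gamma a_{s+1}u_{s+1}.\tag{9}$$

**Proof.** Let $\chi$ be an upper bound for $a_s$, $|W_i-(0,g_i)|$ and $\|\partial_pV_i-Q\|$ on the sets $2D_s\times[0,3a_s/2]$, $s\ge S$. By (5), $\chi$ can be made arbitrarily small. The constants in the symbols $O(\cdot)$ below do not depend on $r,S,K,C_0,\Gamma,\delta$.

We use induction on $s$, starting from $\Delta_S^-=0$ and $d_S=0$. By the induction hypothesis, $|\Delta_s^-|\le u_s$ and $u_S\le\dots\le u_s$.

Suppose first that step $s$ is corrected. Since $a_j$ does not increase, all earlier steps are corrected too, so $|d_s|\le\Gamma a_su_s$. By (4), the values of $f_j-f_k$ at $z^s$ and $z'^s$ differ by $O((1+\Gamma)a_su_s)$. The correction in (7) obeys the same bound.

Choose $C_0$, depending on $\Gamma$, so that both quantities are at most $C_0a_su_s$. As there is no failure, the two trajectories have the same active index $i=i_s$, and no reduction is needed in (7). Therefore the increment of $z'-z$ equals

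$$\rho_s'\big[W_i(z'^s,\rho_s')-W_i(z^s,\rho_s)\big]+(\rho'_s-\rho_s)\,W_i(z^s,\rho_s).$$

Separating the components gives

$$\Delta_{s+1}=(\mathrm{Id}+\rho'_sQ)\Delta_s+O\big(\chi(1+\Gamma)a_su_s\big),\tag{10}$$

$$d_{s+1}=(\mathrm{Id}-\beta g_ig_i^{\mathsf T})\,d_s+O\big((1+\chi\Gamma)a_su_s\big).\tag{11}$$

Suppose next that step $s$ is not corrected. Then $\rho'_s=\rho_s$ and $a_s\le u_s/K$. On $2D_s$ we have $V_i=V(p)+O(a_s)$ for every $i$. Hence, whatever the active indices are,

$$\Delta_{s+1}=(\mathrm{Id}+\rho_s'Q)\Delta_s+O\big((\chi+K^{-1})a_su_s\big).\tag{12}$$

For large $K$ and small $\chi$, the remainders in (10) and (12) are at most $\mu a_su_s/4$. The operator $\mathrm{Id}+\rho'_sQ$ expands $T^+$ by a factor between $1+\mu a_s/2$ and $1+3\|Q\|a_s/2$, and it does not expand $T^-$. This gives the two bounds for $u_{s+1}$, and also

$$|\Delta_{s+1}^-|\le(1+\mu a_s/4)u_s\le u_{s+1}.$$

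Thus (8) holds.

It remains to prove (9). If $\chi\Gamma\le1$, the remainder in (11) is at most $C_1a_su_s$, where $C_1$ does not depend on $\Gamma$.

The operator $\mathrm{Id}-\beta g_ig_i^{\mathsf T}$ fixes the vectors orthogonal to $g_i$ and strictly shortens all others. Hence there is $\varkappa\in(0,1)$ that bounds the norm on $N$ of every product of $L$ such operators whose vectors span $N$. By Lemma 2, this applies to any $L$ consecutive steps before $\theta$.

Choose $\nu>1$ with $\nu^L\varkappa<1$, and take $S$ so large that $a_j\le\nu a_{j+1}$ for $j\ge S$. Iterating (11), we get

$$|d_{s+1}|\le C_1\sum_{j=S}^s\varkappa^{\lfloor(s-j)/L\rfloor}a_ju_j\le\Gamma a_{s+1}u_{s+1},\qquad \Gamma=C_1\sum_{m\ge0}\varkappa^{\lfloor m/L\rfloor}\nu^{m+1}.$$

The constants are thus chosen in the order $C_1,\Gamma,C_0,K$, and only then $r$ and $S$. The lemma is proved.

Estimate (6) is conditioned on the situation $L$ steps earlier. The next lemma deals with this delay.

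**LEMMA 5.** For $s\ge\sigma$, let $B_s\in\mathcal F_{s+1}$ be events and let $\eta_s$ be $\mathcal F_s$-measurable. Suppose that, for a constant $\Lambda$,

$$\mathbf P(B_{s+L}\mid\mathcal F_s)\le\eta_s\le\frac1{40L},\qquad\sum_{s\ge\sigma}\eta_s\le\Lambda .$$

Put $\pi_s=\mathbf P(B_s\cup\dots\cup B_{s+L-1}\mid\mathcal F_s)$. On the event $\{\pi_\sigma\le1/4\}$, the conditional probability, given $\mathcal F_\sigma$, that none of the $B_s$ occurs is at least $2^{-40\Lambda-1}$.

**Proof.** Let $\tau_0=\sigma$. Let $\tau_{j+1}$ be the first $s$ with $\sum_{\tau_j\le m<s}\eta_m\ge1/40$, or $\infty$ if there is none. These are stopping times, $\tau_{j+1}\ge\tau_j+L$, and $\tau_j=\infty$ for $j>40\Lambda$.

The sum of the $\eta_m$ over one stage is at most $1/20$. Hence, given $\mathcal F_{\tau_j}$ with $\tau_j<\infty$, the union of the $B_s$ with $\tau_j+L\le s<\tau_{j+1}+L$ has probability at most $1/20$.

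Let $A_j$ be the event that no $B_s$ with $\sigma\le s<\tau_j$ occurs, and that $\pi_{\tau_j}\le1/4$ if $\tau_j<\infty$. On $A_j\cap\{\tau_j<\infty\}$, the conditional probability that some $B_s$ with $\tau_j\le s<\tau_{j+1}$ occurs is at most $1/4+1/20$.

The events entering $\pi_{\tau_{j+1}}$ belong to the union just estimated. By Markov's inequality, the conditional probability that $\tau_{j+1}<\infty$ and $\pi_{\tau_{j+1}}>1/4$ is at most $1/5$.

Therefore $\mathbf P(A_{j+1}\mid\mathcal F_{\tau_j})\ge1/2$ on $A_j$. Applying this $\lfloor40\Lambda\rfloor+1$ times proves the lemma.

**Proof of Theorem 1.** We first show that, for every sufficiently large $S$,

$$\alpha:=\mathbf P(z^s\in D_s\text{ for all }s\ge S)=0.\tag{13}$$

Suppose that $\alpha>0$. Take a large integer $\sigma$ and construct the companion with

$$\delta=\sigma^{-3}\exp(-2\|Q\|t_\sigma).$$

By (3), $\ln\sigma=O(t_\sigma)$, so $\ln(1/\delta)=O(t_\sigma)$. Let $\sigma^+$ be the first index with $t_{\sigma^+}\ge\lambda t_\sigma$. If the constant $\lambda>1$ is large enough, then for all large $\sigma$

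$$\delta\exp\big(\mu(t_{\sigma^+}-t_S)/8\big)>4r .$$

While both trajectories lie in $2D_s$, we have $u_s\le4r$. It follows from (8) that

$$\text{if there is no failure before }\sigma^+,\text{ then }\min(\theta,\theta')\le\sigma^+.\tag{14}$$

Let $B_s$ be the event of a failure at the moment $s$. Call step $s$ *live* if it is corrected and there has been no earlier failure. By (8) and (14), the live steps form an initial segment that ends before $\sigma^+$. If step $s+L$ is live, then $u_{s+L}\le2u_s$, since $S$ is large. Lemma 3 with $\zeta=2C_0u_s$ now gives

$$\mathbf P(B_{s+L}\mid\mathcal F_s)\le\eta_s,\qquad \eta_s=\begin{cases}C_2u_s/\varepsilon_{s+L}&\text{if step $s$ is live},\\0&\text{otherwise}.\end{cases}$$

Let $m$ be the last live step, if there is one. By (8), for $S\le s<m$ we have $a_mu_s\le a_su_s\le4(u_{s+1}-u_s)/\mu$. Since $u_m<Ka_m$,

$$\sum_{s=S}^mu_s\le\frac{4u_m}{\mu a_m}+u_m\le\frac{4K}\mu+K .$$

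This bound does not depend on the number of corrected steps. It yields

$$\sum_s\eta_s\le\Lambda:=C_3/\varepsilon_{\sigma^++L},\tag{15}$$

with $C_3$ independent of $\sigma$. By (3) we also have $\eta_s\le C_2Ka_s/\varepsilon_{s+L}\le1/(40L)$ for $s\ge\sigma$, when $\sigma$ is large.

Next we estimate the early failures. At live steps $s\le\sigma$, (8) gives $u_s\le\sigma^{-3}$. By (3), $1/\varepsilon_{\sigma+L}=O(\sigma)$. Hence $\sum_{s<\sigma}\eta_s=O(1/\sigma)$. The probability of a failure at one of the first $L$ moments also tends to zero as $\sigma\to\infty$, because $\omega_s>0$ almost surely. Thus the probability of a failure before $\sigma+L$ tends to zero.

Let $\mathcal A\in\mathcal F_\sigma$ be the event that $z^s\in D_s$ for $S\le s\le\sigma$, that there is no failure before $\sigma$, and that $\pi_\sigma\le1/4$. By the preceding estimate and Markov's inequality, $\mathbf P(\mathcal A)\ge\alpha/2$ for large $\sigma$.

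On $\mathcal A$ we have $\theta>\sigma$. We also have $\theta'>\sigma$. Indeed, $\sigma^{-3}<Ka_\sigma$ for large $\sigma$. Induction with Lemma 4 therefore shows that the steps before $\sigma$ are corrected and that, for $s\le\sigma$,

$$|\Delta_s|\le2\sigma^{-3}\le r,\qquad|d_s|\le\Gamma\sigma^{-3}a_s\le Ra_s .$$

Lemma 5, together with (14) and (15), now gives

$$\mathbf P\big(\sigma<\min(\theta,\theta')\le\sigma^+\big)\ge\frac\alpha4\,2^{-40\Lambda}.$$

The companion's steps have the original distribution, and its initial point is a translate of $z^S$. If this point falls outside $2D_S$, then $\theta'=S$. By the translation invariance of Lebesgue measure,

$$\mathbf P(\sigma<\theta'\le\sigma^+)\le\mathbf P(\sigma<\theta\le\sigma^+).$$

We arrive at an inequality that no longer involves the companion:

$$\mathbf P(\sigma<\theta\le\sigma^+)\ge\frac\alpha8\,2^{-40C_3/\varepsilon_{\sigma^++L}}.\tag{16}$$

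Take $\sigma_0$ large and put $\sigma_{k+1}=\sigma_k^+$. Then $t_{\sigma_{k+1}}\le\lambda t_{\sigma_k}+a_0$, so $\ln\ln t_{\sigma_{k+1}+L}\le\ln k+O(1)$. The last condition in (3) gives $1/\varepsilon_{\sigma_{k+1}+L}=o(\ln k)$.

For large $k$, the right side of (16) with $\sigma=\sigma_k$ is therefore at least $1/k$. But the events $\{\sigma_k<\theta\le\sigma_{k+1}\}$ are disjoint. This contradiction proves (13).

Now give $x^0$ a positive density. By Lemma 1, $x^S$ has an absolutely continuous distribution, and it is independent of the later steps. We apply (13) for all large $S$, together with the first assertion of Lemma 2. It follows that the trajectory eventually stays in the neighborhood $\{|p|<r,\ |y|<r\}$ of $x^*$ with probability zero. Countably many such neighborhoods cover the set of all regular saddle points. The theorem is proved.

**Proof of Theorem 2.** The first assertion follows by a transversality argument of the kind used in [12]. Write $h(w)=\min_i\{(\ell_i,w)+c_i\}$ with distinct $\ell_i$, and let $f_i$ be the corresponding smooth functions. For an index set $I$, let $H_I$ be the affine subspace on which the affine functions with indices in $I$ coincide. We consider only nonempty $H_I$, and denote their codimensions by $q_I$.

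By Sard's theorem, for almost every $b$ the map $F+b$ is transversal to all the $H_I$. Fix such a $b$. The preimage $\Sigma_I$ of $H_I$ is a manifold of dimension $n-q_I$, independent of $v$. At its points $DF^{\mathsf T}$ is injective on the span of the $\ell_i-\ell_j$, $i,j\in I$. Hence at a stationary point with active set $I$ we have $q=q_I$, and a), b) hold.

If c) fails, Carathéodory's theorem gives a set $J\subset I$ with $|J|\le q_I$ such that

$$v=-\sum_{j\in J}\lambda_jDF(x)^{\mathsf T}\ell_j,\qquad x\in\Sigma_I,\quad\sum_{j\in J}\lambda_j=1.$$

The pairs $(x,\lambda)$ form a manifold of dimension at most $n-1$, so these $v$ form a null set. By the standard consequence of Sard's theorem on linear perturbations, for almost every $v$ the restrictions $f_i|_{\Sigma_I}$, $i\in I$, have only nondegenerate critical points. Thus all stationary points are regular and nondegenerate.

Suppose that other stationary points, with a common active set $J\subset I$, accumulate at a stationary point $x^*$ with active set $I$. The origin then lies in the convex hull of the $g_j$, $j\in J$. By c), $q_J=q_I$, and so $\Sigma_J=\Sigma_I$. These points are therefore critical on $\Sigma_I$, contrary to nondegeneracy. Hence the stationary points are isolated.

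We now use the following result of [13]. Suppose that $f$ is locally Lipschitz, path differentiable, and constant on the connected components of $X^*$, and that $\rho_s\to0$, $\sum\rho_s=\infty$. Then all limit points of a bounded trajectory (1) are stationary. Path differentiability means that the chain rule holds almost everywhere along Lipschitz curves. It holds for functions that are locally sums of a concave and a smooth function.

The limit set of a bounded trajectory is connected, since $|x^{s+1}-x^s|\to0$. It therefore consists of one stationary point. By Theorem 1, this is almost surely not a regular saddle point. Thus $Q$ is negative definite there, or $T=\{0\}$. By (4) and property 2, $f(p,y)\le f(p,0)-c|y|$ nearby, so the point is a strict local maximum. The theorem is proved.

**Proof of Theorem 3.** For a fixed nonlinear part of $\varphi$, we can include that part in $F$ as an additional component. Hence the conclusions of Theorem 2 hold for almost all $(b,\varphi)$. For almost all $\varphi$, each $f_i$ also has only nondegenerate critical points, and hence at most countably many. We show that the first $k=2n$ steps then make the distribution of the iterate absolutely continuous.

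Fix a word $i_0,\dots,i_{k-1}$. Without regard to which functions are active, put

$$w_s=\nabla f_{i_s}(x^s),\qquad x^{s+1}=x^s+\rho_sw_s,\qquad A_s=\mathrm{Id}+\rho_s\nabla^2f_{i_s}(x^s).$$

The derivative of $x^k$ with respect to $\rho=(\rho_0,\dots,\rho_{k-1})$ is the $n\times k$ matrix $Z$ with columns $A_{k-1}\cdots A_{s+1}w_s$. Let $\Omega$ be the open set of triples $(\varphi,x^0,\rho)$ for which the steps are positive, the points $x^0,\dots,x^{k-1}$ are distinct, and all the $A_s$ are invertible.

A polynomial of degree at most $3k-1$ can have arbitrary derivatives up to order two at $k$ distinct points. Consider variations of $\varphi$ whose derivatives up to order two vanish at $x^0,\dots,x^{s-1}$. To first order they leave $x^0,\dots,x^s$ and the earlier pairs $(w_j,A_j)$ unchanged, while they change $w_s$ and the symmetric matrix $A_s$ arbitrarily.

Thus on $\Omega$ the map $\varphi\mapsto(w_s,A_s)_{s<k}$ is a submersion. Since the $A_s$ are invertible, $Z$ is a submersion on $\Omega$ as well.

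The matrices of rank less than $n$ form finitely many manifolds of codimension at least $k-n+1=n+1$. The same is true of their preimage in $\Omega$. Forgetting the $n$ coordinates of $x^0$ maps this preimage onto a null set of pairs $(\varphi,\rho)$. Consequently, for almost every $\varphi$ and almost every $\rho$, the matrix $Z$ has rank $n$ at every $x^0$ with $(\varphi,x^0,\rho)\in\Omega$.

Fix a $\varphi$ with this property for all words, a point $x^0\notin X^*$, and a word whose first index is active at $x^0$. Then $w_0\ne0$. Whenever $w_s\ne0$, the point $x^{s+1}$ almost surely differs from the earlier points and from the critical points of all the $f_i$. Also, $A_s$ is singular for at most $n$ values of $\rho_s$.

So $(\varphi,x^0,\rho)\in\Omega$ almost surely, and $\rho\mapsto x^k$ is a submersion almost everywhere. Hence $x^k$ has an absolutely continuous distribution, and Theorem 2 applies to the trajectory continued from it. Every actual trajectory begins with one of the finitely many words. The theorem is proved.

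**COROLLARY 1.** Let $f$ be one of the generic functions of Theorem 2. Suppose that $X^*$ and the sets $\{f\ge a\}$ are compact, and that (2), (3) hold with $\varepsilon_s\to0$. Consider the algorithm of [1], which returns to $x^0$ whenever a step would take $f$ more than a fixed amount below $f(x^0)$. For almost every $x^0$ and almost every step sequence, it converges to a strict local maximum.

Indeed, $X^*$ is finite and all the hypotheses of [1] hold. By [1] there are only finitely many returns. After the last one the algorithm is a bounded trajectory (1) from $x^0$, with finitely many initial steps deleted. It remains to apply Theorem 2 to each of the countably many shifted step sequences.

**COROLLARY 2.** For each $0<\gamma\le1$ there is a single deterministic sequence $\rho_s\sim s^{-\gamma}$ with the following property. For all $n,m,d\ge1$, for almost every collection of $m$ polynomials $f_i$ of degree at most $d$ on $E_n$, and for almost every $x^0$, the trajectory (1) for $f=\min_if_i$ either is unbounded or converges to a strict local maximum.

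Indeed, the perturbations $b,v$ of Theorem 2 are translations in the space of coefficients. Take $a_s=(s+1)^{-\gamma}$ and $\varepsilon_s\to0$ satisfying (3). By Fubini's theorem, almost every step sequence has the required property for all the countably many triples $(n,m,d)$.

**Remark 1.** In Theorem 1, "almost every step sequence" cannot be replaced by "every step sequence." On the plane take

$$f(x,y)=\tfrac12x^2-2xy+\tfrac12y^2-|y|,\qquad\rho_s=a_s=(s+s_0)^{-\gamma},$$

with $0<\gamma<1$ and $s_0$ large, and use gradients of active functions. The origin is a nondegenerate regular saddle point.

Put $w=x+2y$, and suppose that $|w_s|\le a_s/8$ and $|y_s|\le2a_s^2$. Let $\xi=\pm1$ be the sign of $y_s$ used at step $s$. The next step uses $-\xi$. Since $a_s-a_{s+1}=o(a_s^2)$, two steps give

$$w_{s+2}=(1-6a_s)w_s+o(a_s^2),\qquad y_{s+2}=y_s-\xi a_s^2-4a_sw_s+o(a_s^2).$$

Thus $|w_{s+2}|\le a_s/8-\frac34a_s^2+o(a_s^2)$ and $|y_{s+2}|\le\frac32a_s^2+o(a_s^2)$. Both assumed inequalities are reproduced at the moment $s+2$. An open set of initial points is therefore attracted to the saddle point.

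**Remark 2.** Condition b) cannot be omitted. The function

$$f(x,y)=\tfrac12x^2-|y|-|xy|$$

is a minimum of four polynomials. At the origin it satisfies a) and c), with $Q=1$. Take $a_s$ as in Remark 1 and any $\rho_s\in J_s$. Almost every trajectory avoids the coordinate axes, and then

$$|x_{s+1}|=\big|(1+\rho_s)|x_s|-\rho_s|y_s|\big|,\qquad|y_{s+1}|=\big||y_s|-\rho_s(1+|x_s|)\big|.$$

Suppose that $|x_s|\le a_s/20$ and $|y_s|\le2a_s$. The bound on $y$ persists for two steps, and $|y_s|+|y_{s+1}|\ge a_s/2$. Hence

$$|x_{s+2}|\le\max\big\{(1+3a_s)|x_s|-\tfrac14a_s^2+o(a_s^2),\ 4a_s^2\big\}\le a_{s+2}/20 .$$

So the origin attracts almost all trajectories from an open set, although it is not a local maximum.

## LITERATURE CITED

1. E. A. Nurminskii, "The quasigradient method for the solving of the nonlinear programming problems," Kibernetika, No. 1, 122–125 (1973).
2. J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," Proc. Conference on Learning Theory (2016).
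3. A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization," arXiv:2603.02782 (2026).
4. D. Davis and D. Drusvyatskiy, "Proximal methods avoid active strict saddles of weakly convex functions," Found. Comput. Math., 22 (2022).
5. D. Davis, D. Drusvyatskiy, and L. Jiang, "Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization," arXiv:2108.11832.
6. P. Bianchi, W. Hachem, and S. Schechtman, "Stochastic subgradient descent escapes active strict saddles on weakly convex functions," Math. Oper. Res., 49 (2024).
7. R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," Ann. Probab., 18 (1990).
8. J. Li, "Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions," arXiv:2610.11298 (2026).
9. P. Bianchi, W. Hachem, and S. Schechtman, "Convergence of constant step stochastic gradient descent for non-smooth non-convex functions," Set-Valued Var. Anal., 30 (2022).
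10. R. T. Rockafellar and R. J.-B. Wets, Variational Analysis, Springer, Berlin (1998).
11. S. Kaczmarz, "Angenäherte Auflösung von Systemen linearer Gleichungen," Bull. Int. Acad. Polon. Sci. Lett. A, 355–357 (1937).
12. J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," Math. Oper. Res., 4 (1979).
13. J. Bolte, E. Pauwels, and R. Ríos-Zertuche, "Long term dynamics of the subgradient method for Lipschitz path differentiable functions," arXiv:2006.00098.
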